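\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newcommand{\Prob}{\mathbb{P}}

\title{Greedy Colouring with Short Broadcasts:\\
Polylogarithmic Time under Bounded Independence\\
and $O(n^{1-\varepsilon})$ Time on All Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A colouring is greedy if every node has neighbours of all smaller colours. Jeavons, Scott and Xu showed that anonymous nodes, knowing nothing about their network and broadcasting only short messages, can find such a colouring in $O(\Delta+\log n)$ time steps, where $n$ is the number of nodes and $\Delta$ is the maximum degree. We ask whether the linear term is necessary.

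It is necessary if the nodes know nothing and may never err. We show that it can be avoided if the nodes know an upper bound $n$ on their number, broadcast $O(\log n)$ bits per step, and may fail with probability $O(1/n)$. Our first algorithm takes polylogarithmic time on unit disk graphs, and on any class in which the balls of radius two have independence number at most a known constant. Our second algorithm works on every graph and takes $O(n^{1-\varepsilon})$ time steps for a very small absolute constant $\varepsilon>0$; it uses exponential local computation. In both settings the previous worst-case bounds for short broadcasts were linear, in $\Delta$ and in $n$ respectively.
\end{abstract}

\section{Introduction}

The simplest way to assign frequencies in a radio network is to visit the nodes in turn, giving each the lowest frequency that no neighbour is using. The result is called a \emph{greedy colouring}. It never uses more than $\Delta+1$ colours, and it often uses far fewer. Equivalently, it is a sequence of independent sets, each maximal in the graph left by the earlier ones.

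Jeavons, Scott and Xu~\cite{JSX} gave a feedback rule that selects one maximal independent set (MIS) in $O(\log n)$ time steps. They extended it to compute a whole greedy colouring in $O(\Delta+\log n)$ steps, with each node broadcasting a single colour at a time. On a dense network the second bound is exponentially larger than the first.

The gap looks unavoidable. A node may take colour $c$ only if every smaller colour is used next to it, so the colour classes seem to require construction one after another. Indeed, computing the greedy colouring for a \emph{prescribed} order of the nodes is \textbf{P}-complete~\cite{GHR}. But a distributed algorithm is free to choose the order. Can it use this freedom to build many colour classes at once, without sending long messages?

\subsection{Our Results}

We first observe that under the exact conditions of~\cite{JSX} it cannot. If the nodes are anonymous, know nothing about the network and may never err, then a node needs $k-1$ time steps to take colour $k$ (Theorem~\ref{thm:lower}). The linear term is therefore optimal even on complete graphs.

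Our main results show that this obstacle can be removed. We give the nodes an upper bound $n$ on their number, let them broadcast $O(\log n)$ bits in each step, and accept a failure probability of $O(1/n)$.

Suppose that the nodes also know numbers $\beta$ and $\gamma$ such that every neighbourhood has independence number at most $\beta$, and every ball of radius four has independence number at most $\gamma$. We compute a greedy colouring in
\[
\gamma\,(\log n)^{O(\beta)}
\]
time steps, whatever the degree (Theorem~\ref{thm:bounded}). This is polylogarithmic on unit disk graphs and the other bounded-independence graphs used to model wireless networks. On dense graphs of this kind it is an exponential improvement on the previous bounds for short broadcasts. The nodes need no geometric information, and their computations take polynomial time.

For arbitrary graphs we obtain $O(n^{1-\varepsilon})$ time steps, where $\varepsilon>0$ is an absolute constant (Theorem~\ref{thm:general}). To our knowledge this is the first bound with short broadcasts that is polynomially smaller than $n$. The constant is tiny and the local computation is exponential, so the result should be read as showing that linear time is not inherent.

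Both algorithms rest on one mechanism. Many candidate classes for every colour are selected simultaneously. A node that is selected too often withdraws from its highest colours, which forces replacements and perhaps further withdrawals. We show that this chain reaction can be brought to an exact end quickly, and that a valid partial colouring can then be read off from the candidates.

Our algorithms do not retain the constant expected number of messages per node achieved in~\cite{JSX}. We also leave open whether $O(\Delta^{1-\varepsilon})\operatorname{polylog} n$ steps suffice on all graphs.

\section{Preliminaries}

Throughout, $G$ is a finite graph, $\Gamma(v)$ is the set of neighbours of $v$, and $n$ is an upper bound on the number of nodes. We may assume that $n$ is a large power of two. A node is \emph{dominated} by a set $I$ if it belongs to $I$ or has a neighbour in $I$.

An event holds \emph{with high probability} if it fails with probability $O(1/n)$. We write $\lambda=\lceil C\log n\rceil$ for a large absolute constant $C$. A probability is \emph{negligible} if it can be made less than any fixed power of $1/n$ by increasing $C$ and the constants in our $O(\log n)$ bounds. We omit roundings that do not affect the argument.

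\subsection{Greedy Colouring}

\begin{definition}
A partial colouring by positive integers is \emph{greedy} if adjacent nodes have different colours and every coloured node has a neighbour of each smaller colour. A colour in $\{1,\dots,n\}$ is \emph{free} at an uncoloured node if no neighbour has it.
\end{definition}

Our algorithms extend a greedy partial colouring until it is total. Note that every uncoloured node has at least as many free colours as there are uncoloured nodes.

\begin{definition}
The graph $G$ is \emph{$(\beta,\gamma)$-bounded} if, for every node $v$, each independent subset of $\Gamma(v)$ has at most $\beta$ nodes, and each independent set within distance four of $v$ has at most $\gamma$ nodes.
\end{definition}

Unit disk graphs are $(5,81)$-bounded, by the usual packing arguments. More generally, suppose that all balls of radius two have independence number at most $a$. The ball of radius $r+1$ about a node is covered by the balls of radius two about an MIS of the ball of radius $r$. Hence $G$ is $(a,a^3)$-bounded.

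\subsection{Distributed Computation Model}

We use the synchronous model of~\cite{JSX}. The nodes are anonymous and start together. In each time step a node may broadcast one message to all its neighbours. It learns which distinct messages its neighbours have broadcast, and then performs an arbitrary local computation. Its random choices in each step are made with finitely many fair coins.

In our algorithms the nodes know $n$ and messages have $O(\log n)$ bits. Each node begins by choosing a random identifier of $O(\log n)$ bits, which it attaches to its messages. The identifiers are distinct except with negligible probability, so we are in effect working in the broadcast \textsc{Congest} model.

We use two results from~\cite[Theorems 4.2 and 5.1]{JSX}. On any graph with at most $n$ nodes, an MIS can be selected in $O(\log n)$ steps and a greedy colouring can be computed in $O(\Delta+\log n)$ steps, each with negligible failure probability.

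\subsection{Probabilistic Tools}

If $X$ is a sum of independent Bernoulli variables with mean $\mu$, then
\begin{equation}\label{eq:chernoff}
\Prob[X=0]\le e^{-\mu},\qquad \Prob[X\ge r]\le 2^{-r}\quad\text{for } r\ge 6\mu .
\end{equation}
We also need the following familiar fact about random choices from a shrinking set.

\begin{lemma}\label{lem:halve}
Fix sets $X_1\supseteq X_2\supseteq\cdots$ with $|X_1|\le N$. A process makes choices at times $t_1<t_2<\cdots$. Given the past and the time $t_i$, the $i$th choice is uniform in $X_{t_i}$, and the next choice is made only after this element has left the set. If $k\ge4\log_2N$, then the probability of more than $k$ choices is at most $e^{-k/16}$.
\end{lemma}

\begin{proof}
Order the elements by the time at which they leave. With probability at least $1/2$, a choice is among the last $\lceil |X_{t_i}|/2\rceil$ elements of $X_{t_i}$, and then the set has at least halved by the next choice. If there are more than $k$ choices, this happened for at most $\log_2N\le k/4$ of the first $k$. A Chernoff bound finishes the proof.
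\end{proof}

\section{Related Results}

\subsection{Distributed Greedy Colouring}

Gavoille et al.~\cite{GKKKN} proved that greedy colouring needs $\Omega(\log n/\log\log n)$ steps, even with unbounded messages. They also showed that any proper $k$-colouring can be made greedy in $O(k)$ steps. With the colouring algorithm of~\cite{BEG}, this gives $O(\Delta+\log^*n)$ steps. The algorithms of M\'etivier et al.~\cite{MRSZ} and of Jeavons, Scott and Xu~\cite{JSX} take $O(\Delta+\log n)$ steps and need no global information.

One can also select the colour classes one at a time with an MIS algorithm. On $(\beta,\gamma)$-bounded graphs this does not avoid the linear term, since every proper colouring has more than $\Delta/\beta$ classes. Table~\ref{tab:results} compares the worst-case bounds.

\begin{table}[ht]
\centering\small
\caption{Distributed greedy colouring algorithms}\label{tab:results}
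\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Graphs & Time steps & Messages & Reference\\ \hline\hline
All & $O(\log^2 n)$ & unbounded & via \cite{LS}\\ \hline
Bounded independence & $O(\log^* n)$ & unbounded & via \cite{SW}\\ \hline\hline
All & $O(\Delta+\log n)$ & one colour, broadcast & \cite{JSX}\\ \hline
All & $O(\Delta+\log^*n)$ & $O(\log n)$ bits, broadcast & \cite{BEG,GKKKN}\\ \hline
$(\beta,\gamma)$-bounded & $\gamma(\log n)^{O(\beta)}$ & $O(\log n)$ bits, broadcast & Theorem~\ref{thm:bounded}\\ \hline
All & $O(n^{1-\varepsilon})$ & $O(\log n)$ bits, broadcast & Theorem~\ref{thm:general}\\ \hline
\end{tabular}
\end{table}

With unbounded messages, one can divide the network into clusters of small diameter~\cite{LS,SW} and colour each cluster at its centre. This does not carry over to short broadcasts, since a node may have $\Delta$ bits of information to report about its free colours alone. An arbitrary $(\Delta+1)$-colouring is much easier: Flin et al.~\cite{FGHKN} compute one in $O(\log^3\log n)$ steps with short broadcasts.

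Extending a greedy colouring to a clique is a special case of house allocation. Zheng and Garg~\cite{ZG} solve that problem in \textbf{RNC} by minimum-weight matching, and in $O(\sqrt n)$ rounds of the congested clique. Their methods are specific to matchings, whereas our colour classes are maximal independent sets.

\subsection{Related Techniques}

Several ingredients of our proofs come from elsewhere. Chen, Meierhans, Probst Gutenberg and Saranurak~\cite{CMPS} speed up a parallel flow computation by raising sink capacities a little in each phase. We raise the capacities of nodes for the same reason. Lemma~\ref{lem:halve} is the principle behind the dynamic matching algorithm of Baswana, Gupta and Sen~\cite{BGS}.

Relaying messages through the nodes of an almost-clique is used in~\cite{FGHKN}. Section~\ref{sec:general} uses a sampling argument in the style of Clarkson~\cite{Clarkson}, and dependent random choice~\cite{FS}. Section~\ref{sec:lower} uses the covering argument of Angluin~\cite{Angluin}.

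What is new is the use of deadlines to build many mutually consistent colour classes at once, together with the two repair rules of Sections~\ref{sec:bounded} and~\ref{sec:general}.

\section{Lower Bound for Algorithms that Never Err}\label{sec:lower}

We begin with a short argument explaining why the conditions of~\cite{JSX} must be relaxed.

\begin{theorem}\label{thm:lower}
Suppose that an algorithm for anonymous nodes, with no information about the network, outputs a greedy colouring with probability $1$ on every finite graph. Then, with probability $1$, no node outputs colour $k$ in fewer than $k-1$ time steps. This holds for messages of any size.
\end{theorem}

\begin{proof}
Suppose that a node $v$ of $G$ outputs $k$ within $t$ steps with positive probability. Fix finite strings of coin tosses, one for each node, that cause this to happen. Let $T$ be the tree of non-backtracking walks of length at most $t$ from $v$. With positive probability, the coin tosses of every node of $T$ begin with the string of the last node of its walk.

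In that event, induction on $r$ shows that a walk of length at most $t-r$ is in the same state after $r$ steps as its last node is in $G$. So the root of $T$ outputs $k$. In a greedy colouring, a node of colour $k$ starts a path with colours $k,k-1,\dots,1$. As $T$ has depth at most $t$, we get $k-1\le t$.
\end{proof}

In particular, such an algorithm needs $\Delta$ steps on $K_{\Delta+1}$, and at least $\Delta/\beta$ steps on every $(\beta,\gamma)$-bounded graph.

\section{Selecting Many Colour Classes at Once}\label{sec:frame}

This section describes the part that is common to our two algorithms.

\subsection{Groups and Boards}

Both algorithms run in \emph{attempts} of fixed length. In an attempt, some nodes at pairwise distance at least five act as \emph{leaders}. Each leader selects a \emph{group} of uncoloured neighbours and announces its size. No edge joins two groups and no node is adjacent to two groups, so the groups can work independently.

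A group $W$ is \emph{linked} if any two non-adjacent members have at least $|W|/3$ common neighbours in $G$.

\begin{lemma}\label{lem:board}
In $O(\log n)$ time steps, every member of a linked group can deliver one message to all the other members, with negligible failure probability.
\end{lemma}

\begin{proof}
The members broadcast their messages. In each later step, every node repeats a uniformly random one of the messages that it heard in the first step. Given non-adjacent members $v$ and $w$, each common neighbour repeats the message of $v$ with probability at least $1/|W|$. So in each step $w$ misses that message with probability at most $e^{-1/3}$.
\end{proof}

We call this a \emph{round} of the group's \emph{board}, and say that the members \emph{post} their messages. Every member posts something in every round, so a lost message is always noticed. A member that notices a loss reports it to the leader. The colours chosen in an attempt become permanent only if the leader confirms that there was no report. It therefore suffices to analyse a single group $W$ with a perfect board.

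\subsection{Slots, Tokens and Deadlines}

Each colour $1,\dots,n$ is given $L$ \emph{slots}. The slots are linearly ordered, with those of smaller colours first. Each member $v$ has a \emph{deadline}, which is initially the last slot and can only move earlier.

\begin{definition}
A member is \emph{live} for a slot $\sigma$ if the colour of $\sigma$ is free at that member and $\sigma$ is not after its deadline. We write $A_\sigma$ for the set of members that are live for $\sigma$.
\end{definition}

The sets $A_\sigma$ only shrink, and we say that a member \emph{dies} for $\sigma$ when it leaves $A_\sigma$. The ordering of the slots gives the following property.
\begin{quote}
$(*)$\quad A member that is live for a slot of colour $c$ is live for all $L$ slots of each smaller colour that is free at it.
\end{quote}

A slot may issue weighted \emph{tokens} to its live members. The \emph{load} of a member is the total weight of the tokens it holds. Loads are controlled by a \emph{capacity} $\kappa$ and the following rule, applied whenever tokens are received.
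\begin{quote}
\textbf{Capacity rule.} If, for some slot $\sigma$, the member's tokens from slots up to and including $\sigma$ weigh more than $\kappa$, then it moves its deadline to the first such $\sigma$ and discards all its tokens from later slots.
\end{quote}
Tokens are never lost in any other way. So a token is discarded exactly when its holder dies for the slot that issued it.

Slots find members by making calls. When $\sigma$ makes a \emph{call with probability $p$ outside $I$}, each member of $A_\sigma$ that is not dominated by $I$ answers independently with probability $p$, and receives a token from $\sigma$. The set $I$ is always known from the board. Many slots call simultaneously. A member considers these calls in slot order, applies the capacity rule after each answer, and then posts its answers. It thus never posts more answers than it holds tokens.

Each slot $\sigma$ maintains an independent set $I_\sigma$ of members to which it has issued tokens, using a repair rule given in Section~\ref{sec:bounded} or~\ref{sec:general}. The rule is applied in \emph{iterations}, which follow a fixed timetable and begin with the posting of all deadlines. It specifies when a slot is \emph{settled}, in which case the slot does nothing in that iteration. All members can follow every slot from the board. Any random choice for a slot is made and posted by a designated holder of one of its tokens, and separate coins are used for different slots.

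The iterations are divided into $P$ \emph{phases}. Phase $j$ uses capacity $\kappa_j$, where $0\le\kappa_0<\kappa_1<\dots<\kappa_P$. The leader chooses the number of iterations in each phase independently and uniformly from $\{1,\dots,Q\}$.

\subsection{Basic Properties}

Our first lemma says that a slot cannot influence the deaths that it has to repair.

\begin{lemma}\label{lem:oblivious}
Fix the phase lengths and the coins of all slots before $\sigma$. Then the set $A_\sigma$ is determined at every point of the timetable.
\end{lemma}

\begin{proof}
A member dies for $\sigma$ precisely when its tokens from slots strictly before $\sigma$ first exceed the current capacity. The actions of a slot depend only on the graph, its own coins and the history of its own live set. The lemma follows by induction along the order of the slots.
\end{proof}

For each repair rule we shall say when a history is \emph{regular}. Every initial part of a regular history is regular. In a regular history, each slot issues at most $\rho$ tokens, of total weight at most $b$. We shall also define a \emph{deficit} $D_t\ge0$, which depends on the state at the start of iteration $t$ and vanishes exactly when all slots are settled.

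Let $t_0$ be the first iteration of phase $j$, and let $t_0\le t_1\le t_0+Q$. Suppose that the phase is run, or prolonged, until the start of iteration $t_1$, and that the history is regular up to that point. We call this a \emph{stretch}, and write
\[
D=D_{t_0},\qquad S=D_{t_0}+D_{t_0+1}+\dots+D_{t_1}.
\]
Let $z$ be the number of members that discard a token during the stretch.

\begin{lemma}\label{lem:load}
In a regular history, no load in phase $j$ exceeds $\kappa_j+b$ after the capacity rule has been applied. During a stretch in phase $j$, the total load increases by at least $z(\kappa_j-\kappa_{j-1}-b)$.
\end{lemma}

\begin{proof}
After the rule has been applied, a member's tokens from slots before its deadline weigh at most $\kappa_j$, and those from the deadline itself weigh at most $b$. This proves the first statement.

At the start of the stretch each load is therefore at most $\kappa_{j-1}+b$. Immediately after a member discards tokens, its load exceeds $\kappa_j$, and between discards its load cannot fall. So each of the $z$ members gains at least $\kappa_j-\kappa_{j-1}-b$, and no other member loses anything.
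\end{proof}

\begin{lemma}\label{lem:converge}
Suppose that $S\le\Theta D$ for every stretch. Let $D^*$ be the final deficit if the whole history is regular, and $0$ otherwise. Then $\mathbb{E}[D^*]\le(\Theta/Q)^PD_1$.
\end{lemma}

\begin{proof}
Put $D^*_t=D_t$ if the history before iteration $t$ is regular, and $D^*_t=0$ otherwise. Condition on the history before a phase, and imagine the phase running for all $Q$ iterations. Applying the hypothesis to the longest stretch, if there is one, gives $\sum_{\tau=1}^Q D^*_{t_0+\tau}\le\Theta D^*_{t_0}$. The actual length of the phase is uniform and independent of this run. Hence each phase multiplies the expectation by at most $\Theta/Q$.
\end{proof}

Finally, the members cannot all withdraw from everything.

\begin{lemma}\label{lem:many}
At the end of a regular history, at least $|W|/(\rho L)$ colours have a slot $\sigma$ with $A_\sigma\neq\emptyset$.
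\end{lemma}

\begin{proof}
A member that has moved its deadline holds a token. So a member with no token is live for all slots of its free colours, and there are at least $|W|$ such colours. Otherwise every member holds a token from a slot for which it is live. Each slot has issued at most $\rho$ tokens, so at least $|W|/\rho$ slots have live members.
\end{proof}

\section{Algorithm for Networks of Bounded Independence}\label{sec:bounded}

\begin{theorem}\label{thm:bounded}
Suppose that $G$ is $(\beta,\gamma)$-bounded and that the nodes know $n$, $\beta$ and $\gamma$. Then a greedy colouring can be computed with high probability in $\gamma(\log n)^{O(\beta)}$ time steps, using broadcasts of $O(\log n)$ bits and polynomial local computation.
\end{theorem}

Here is the idea of the repair rule. Each slot builds its independent set by random greedy choices $x_1,x_2,\dots$. When $x_i$ dies, the slot must replace it and all later choices, so one death can cause several new selections. To prevent this from amplifying the chain reaction, we give the successive positions rapidly decreasing weights. Replacing $x_i$ then issues only slightly more weight than its death released. The excess is so small that a modest increase in capacity absorbs it.

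We use the parameters
\begin{gather*}
\eta=\lambda^{-4},\qquad w_i=\eta^{i-1},\qquad b=4\lambda,\qquad \kappa_j=2bj,\qquad P=\lambda,\qquad Q=24\lambda^2,\\
\rho=M=\lambda^{4\beta+3},\qquad H=\beta M,\qquad L=4\lambda H^3 .
\end{gather*}
If $L>n$, the algorithm of~\cite{JSX} already meets the stated bound, so we assume that $L\le n$.

\subsection{The Repair Rule}

Each slot keeps a sequence $x_1,\dots,x_\ell$, initially empty, whose terms form $I_\sigma$. Since $W$ lies in the neighbourhood of its leader, $\ell\le\beta$. A slot is \emph{settled} if its most recent call had probability $1$ and was unanswered, and all terms of its sequence are live. In that case $I_\sigma$ is a maximal independent subset of $A_\sigma$. An unsettled slot follows Table~\ref{alg:bounded}.

\begin{table}[ht]
\caption{One iteration at an unsettled slot, for bounded independence}\label{alg:bounded}
\medskip
\centering
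\fbox{\begin{minipage}{0.88\linewidth}
\begin{enumerate}
\item If some term of the sequence has died, delete the first such term and all later terms. Let $x_1,\dots,x_{i-1}$ be what remains. We say that the slot is \emph{open at position $i$}.
\item For $p=1/n,2/n,4/n,\dots,1$, make a call with probability $p$ outside $\{x_1,\dots,x_{i-1}\}$, issuing tokens of weight $\eta^\beta$. Stop at the first call that is answered.
\item As soon as a call is answered, the answering member with the least identifier chooses one of the answering members uniformly at random. That member becomes $x_i$ and receives an additional token of weight $w_i$.
\end{enumerate}
\end{minipage}}
\end{table}

The deficit $D_t$ is the sum of $w_i$ over the slots that are unsettled in iteration $t$, where $i\le\beta+1$ is the position at which the slot is open. A history is \emph{regular} if every call has at most $\lambda$ answers and no slot extends the same sequence $\lambda$ times.

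\subsection{Time Complexity of the Repairs}

\begin{lemma}\label{lem:settle1}
Except with negligible probability, the history is regular and all slots are settled at the end.
\end{lemma}

\begin{proof}
We divide the proof into four claims.

\begin{claim}\label{cl:regular1}
The history is regular except with negligible probability.
\end{claim}

Fix a slot and condition as in Lemma~\ref{lem:oblivious}. Given the past at the start of step~2, the expected numbers of answers to the successive calls are fixed numbers $\mu_0,\mu_1,\dots$, with $\mu_0\le1$ and $\mu_h\le2\mu_{h-1}$. If $\mu_h\le\lambda/6$, then by~\eqref{eq:chernoff} call $h$ has more than $\lambda$ answers with probability at most $2^{-\lambda}$. Otherwise call $h$ is reached with probability at most $e^{-\mu_{h-1}}\le e^{-\lambda/12}$.

Now consider a sequence from the time when it is first formed. The live members that it does not dominate form a fixed shrinking set. By symmetry, each extension is uniform in this set at the time of the answered call. The same sequence is extended again only after the previous choice has died. By Lemma~\ref{lem:halve}, the probability of $\lambda$ extensions is negligible. There are only polynomially many calls and sequences, so a union bound proves the claim.

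\begin{claim}\label{cl:oneslot}
Consider an interval of iterations, with a regular history before the last of them. Let $i$ be the least position at which a given slot is open in the interval. Then that slot contributes at most $2\lambda w_i$ to the sum of the deficits over the interval.
\end{claim}

A slot is open with any given sequence at most $\lambda$ times, since it extends that sequence on every occasion but the last. Let $e_h$ be the number of times that it is open at position $h$ in the interval. The first $i-1$ terms do not change, so $e_i\le\lambda$. At most $e_h+1$ different initial segments of length $h$ occur, so $e_{h+1}\le\lambda(e_h+1)$. Thus $e_{i+r}\le\lambda(2\lambda)^r$, and the contribution is at most
\[
\lambda w_i\sum_{r\ge0}(2\lambda\eta)^r\le2\lambda w_i .
\]
This proves the claim.

In a regular iteration, a slot that is open at position $i\le\beta$ issues weight at most $w_i+\lambda\eta^\beta\le(1+\lambda\eta)w_i$. At position $\beta+1$ it issues nothing. Applying Claim~\ref{cl:oneslot} to the whole history shows that a slot issues total weight at most $4\lambda=b$. It therefore issues at most $b/\eta^\beta\le\rho$ tokens, as required in Section~\ref{sec:frame}.

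\begin{claim}\label{cl:gain}
For every stretch, $zb\le D+2\lambda^{-3}S$.
\end{claim}

Let $F_t$ be the weight discarded in iteration $t$. A slot can be open at position $i$ in iteration $t+1$ for only two reasons. Either $x_i$ died in iteration $t$, discarding a token of weight $w_i$, or the slot was open at position $i-1$ in iteration $t$ and was extended. Hence
\[
D_{t+1}\le F_t+\eta D_t .
\]
The total load therefore increases in iteration $t$ by at most
\[
(1+\lambda\eta)D_t-F_t\;\le\; D_t-D_{t+1}+(\lambda+1)\eta D_t .
\]
Summing over the stretch bounds the increase by $D+2\lambda^{-3}S$. By Lemma~\ref{lem:load}, the increase is at least $z(\kappa_j-\kappa_{j-1}-b)=zb$.

\begin{claim}\label{cl:sum1}
For every stretch, $S\le12\lambda^2D$.
\end{claim}

Take a slot that is open in one of the iterations $t_0,\dots,t_1$. Let $i$ be its least open position in these iterations, and consider the first of them in which it is open at position $i$.

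If this is iteration $t_0$, then the slot contributes $w_i$ to $D$. Otherwise, by the minimality of $i$, the reason must be the death of $x_i$. This $x_i$ was chosen before the stretch began. So its token of weight $w_i$ was held at the start of the stretch by one of the $z$ members that discard tokens.

Each of those members began with load at most $\kappa_{j-1}+b\le2b\lambda$. Claims~\ref{cl:oneslot} and~\ref{cl:gain} now give
\[
S\le2\lambda(D+2b\lambda z)\le2\lambda D+4\lambda^2(D+2\lambda^{-3}S)\le6\lambda^2D+S/2,
\]
which proves the claim.

\medskip
By Lemma~\ref{lem:converge} and our choice of $Q$, we have $\mathbb{E}[D^*]\le2^{-\lambda}nL$. A non-zero deficit is at least $\eta^\beta\ge1/n$. So $\Prob[D^*>0]\le2^{-\lambda}n^3$, which is negligible. Together with Claim~\ref{cl:regular1}, this proves the lemma.
\end{proof}

By Lemma~\ref{lem:load}, each member holds at most $(\kappa_P+b)/\eta^\beta\le M$ tokens at any time. Each set of simultaneous calls therefore needs $O(M)$ rounds of the board, and all the phases together take $\lambda^{O(\beta)}$ time steps.

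\subsection{Assigning the Colours}

\begin{lemma}\label{lem:round1}
Suppose that the history is regular and all slots are settled. In $O(M)$ further rounds we can colour at least $|W|/(4HML)$ members in expectation. The resulting partial colouring is greedy except with negligible probability.
\end{lemma}

\begin{proof}
Call a slot \emph{non-empty} if $I_\sigma\ne\emptyset$, which is equivalent to $A_\sigma\neq\emptyset$. Say that two non-empty slots \emph{meet} if their sets $I_\sigma$ intersect. Each meets at most $\beta M=H$ slots, counting itself.

Mark each non-empty slot independently with probability $1/(2H)$; the first term of its sequence tosses the coin and posts the result. A marked slot is \emph{clear} if it meets no other marked slot. For every colour that has a clear slot, give that colour to the set $I_\sigma$ of the first such slot. These sets are disjoint and independent, and the colour is free at their members, so the colouring is proper.

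Each non-empty slot is clear with probability at least $1/(4H)$. Lemma~\ref{lem:many} therefore gives the stated expectation.

Now suppose that all $L$ slots of some colour are non-empty. We can select $L/H^2$ of them so that no slot meets two of those selected. The selected slots are clear independently, so the probability that none is clear is at most $\exp(-L/(4H^3))=e^{-\lambda}$. We may thus assume that every such colour has a clear slot.

Let $v$ receive colour $c$, and let $c'<c$. If $c'$ was not free at $v$, then $v$ already has a neighbour of that colour. Otherwise, by $(*)$, $v$ is live for all slots of $c'$. So these slots are all non-empty, and $c'$ is given to some set $I_\sigma$. This set is maximal in $A_\sigma$ and does not contain $v$, so it contains a neighbour of $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Select an MIS and give it colour $1$. Every other node chooses one adjacent member of the MIS to \emph{follow}.

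In each attempt, the members of the MIS draw random numbers of $O(\log n)$ bits, with ties broken by identifier. Those whose number is the largest within distance four become leaders. This takes four steps, and each member of the MIS becomes a leader with probability at least $1/(2\gamma)$.

A leader starts with the set $X$ of its uncoloured followers, and does nothing if this set is empty. While some $x\in X$ has at least $|X|/3$ non-neighbours in $X\setminus\{x\}$, the leader replaces $X$ by those non-neighbours. Each replacement takes $O(1)$ steps, since the members can count their neighbours in $X$ and report to the leader. It also reduces the independence number of $X$, so there are fewer than $\beta$ replacements.

The final set $W$ contains at least a fraction $3^{-\beta}$ of the uncoloured followers. Each member has fewer than $|W|/3$ non-neighbours in $W$, so $W$ is linked. We apply Lemmas~\ref{lem:settle1} and~\ref{lem:round1} to it.

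An attempt takes $\lambda^{O(\beta)}$ steps. Unless a negligible failure occurs, it colours in expectation at least a fraction $1/(8\gamma3^\beta HML)$ of the uncoloured followers of any given member of the MIS. After $O(\gamma3^\beta HML\log n)=\gamma\lambda^{O(\beta)}$ attempts, all nodes are coloured with high probability. We may assume that $\gamma\le n$, and we have $3^\beta HM\le L\le n$. So the number of attempts is polynomial in $n$, and a union bound covers all the failures.
\end{proof}

\begin{corollary}
Given $n$, a greedy colouring of a unit disk graph can be computed with high probability in $(\log n)^{O(1)}$ time steps, using broadcasts of $O(\log n)$ bits. The same holds whenever the balls of radius two have independence number at most a known constant.
\end{corollary}

\section{Algorithm for Arbitrary Networks}\label{sec:general}

\begin{theorem}\label{thm:general}
There is an absolute constant $\varepsilon>0$ such that the following holds. If the nodes know $n$ and local computation is unrestricted, then a greedy colouring of any graph can be computed with high probability in $O(n^{1-\varepsilon})$ time steps, using broadcasts of $O(\log n)$ bits.
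\end{theorem}

The weights of Section~\ref{sec:bounded} are useless when independent sets can be large. However, large colour classes can be afforded one at a time, since each of them colours many nodes. We therefore let a slot stop as soon as it finds $s$ independent members. A slot that finds no such set will need few repairs. Once all slots are settled, we pass through the colours in order and spend time only on the large classes.

We make no effort to optimise the constants. All tokens have weight $1$, and we set
\begin{gather*}
J=10^5,\qquad \delta=10^{-11},\qquad q=n^{1/J},\qquad s=n^{\delta},\qquad a=6\lambda sq,\qquad R=2\lambda s^2,\\
b=\rho=2aR^J,\qquad \kappa_j=\rho(8\rho)^j,\qquad P=200,\qquad Q=n^{1/20},\\
M=2\kappa_P,\qquad g=n^{1/10},\qquad L=gM,\qquad m=n^{1/4}.
\end{gather*}
For large $n$ we have $\rho\le n^{1/30000}$ and $M\le n^{1/100}$.

\subsection{The Repair Rule}

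A slot has up to $J$ \emph{levels}. At level $\ell$ it keeps a \emph{sample} $U_\ell$ and an independent set $B_\ell\subseteq U_\ell$, called a \emph{block}. The set $I_\sigma$ is the union of the blocks. A slot is \emph{settled} if it has completed its first iteration and all members of $I_\sigma$ are live.

An unsettled slot follows Table~\ref{alg:general}. An iteration has $J$ stages, and all slots deal with level $\ell$ in stage $\ell$. Deadlines are posted again just before the blocks of each stage are chosen.

\begin{table}[ht]
\caption{One iteration at an unsettled slot, for arbitrary networks}\label{alg:general}
\medskip
\centering
\fbox{\begin{minipage}{0.88\linewidth}
In the first iteration, start at step~1 with $\ell=1$. In a later iteration, let $\ell$ be the first level whose block has a dead member, forget all later levels, and start at step~2.
\begin{enumerate}
\item Make a call with probability $p_\ell=q^\ell/n$ outside $B_1\cup\dots\cup B_{\ell-1}$. Let $U_\ell$ be the set of members that answer. Each of them posts its neighbours in $U_\ell$.
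\item Among the independent subsets of $U_\ell\cap A_\sigma$ with at most $s$ members, choose one of the largest uniformly at random, and call it $B_\ell$. The live member of $U_\ell$ with the least identifier makes and posts this choice. If there is no such member, $B_\ell$ is empty.
\item If $|B_\ell|=s$, declare the slot \emph{large} and stop. Otherwise, if $\ell<J$, increase $\ell$ and go to step~1.
\end{enumerate}
\end{minipage}}
\end{table}

The set $I_\sigma$ is independent. Since $p_J=1$, a settled slot is either large, or has $I_\sigma$ maximal in $A_\sigma$. In both cases $I_\sigma$ is non-empty whenever $A_\sigma$ is.

The deficit $D_t$ is the number of unsettled slots. A history is \emph{regular} if every sample has at most $a$ members and at most $R$ blocks are chosen from each sample.

In a regular history, a slot draws at most $R^{\ell-1}$ samples at level $\ell$. So it issues at most $aR^J\le\rho$ tokens and chooses at most $2R^J$ blocks. It chooses a block in every iteration in which it is unsettled. Hence it is unsettled at most $2R^J+1\le\rho$ times, counting an iteration that is about to begin.

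\subsection{Time Complexity of the Repairs}

\begin{lemma}\label{lem:settle2}
With probability $1-O(n^{-7})$, the history is regular and all slots are settled at the end.
\end{lemma}

\begin{proof}
For the first two claims, fix a slot $\sigma$ and condition as in Lemma~\ref{lem:oblivious}.

\begin{claim}
Except with negligible probability, at most $R$ blocks are chosen from each sample.
\end{claim}

Given a sample and a size $r$ with $1\le r\le s$, the independent $r$-subsets of the sample whose members are all live form a fixed shrinking family of at most $n^s$ sets. A block of size $r$ is uniform in this family, and it is chosen again only after it has left the family. By Lemma~\ref{lem:halve}, at most $\lambda s$ blocks of size $r$ are chosen, except with negligible probability. An empty block is the last to be chosen from its sample. So the total is at most $\lambda s^2+1\le R$.

\begin{claim}
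Except with negligible probability, every sample has at most $a$ members.
\end{claim}

At level $1$ the expected size is at most $q$. Now consider a call at level $\ell<J$, and condition also on the slot's history before it. Let $E$ be the set of members that may answer. For $I\subseteq W$ with $|I|<s$, and any later point $t$ of the timetable, let $E(I,t)$ consist of the members of $E$ that are live at $t$ and not dominated by $I$.

The sets $E(I,t)$ do not depend on who answers. If $|E(I,t)|\ge\lambda s/p_\ell$, then the sample misses $E(I,t)$ with probability at most $e^{-\lambda s}$. There are at most $n^s$ choices of $I$ and polynomially many choices of $t$. So, except with negligible probability, the sample meets every $E(I,t)$ of this size.

Suppose that a block $B_\ell$ with fewer than $s$ members is chosen from this sample at time $t$. It is maximal in the live part of the sample, so the sample misses $E(B_\ell,t)$. Hence $|E(B_\ell,t)|<\lambda s/p_\ell$. Only members of this set may answer the ensuing call at level $\ell+1$, so the expected number of answers is at most $\lambda sq=a/6$. The claim follows from~\eqref{eq:chernoff} and a union bound.

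\begin{claim}
For every stretch, $S\le2\rho D$.
\end{claim}

Let $Y$ be the number of slots that are unsettled in at least one of the iterations $t_0,\dots,t_1$. Then $S\le\rho Y$, and at most $\rho Y$ tokens are issued in the stretch.

A slot that is settled at $t_0$ first becomes unsettled through the loss of a token that was held at $t_0$. Each member then held at most $\kappa_{j-1}+\rho\le2\kappa_{j-1}$ tokens. Hence
\[
Y\le D+2z\kappa_{j-1}.
\]
On the other hand, Lemma~\ref{lem:load} gives
\[
\rho Y\ge z(\kappa_j-2\kappa_{j-1})\ge6\rho z\kappa_{j-1}.
\]
So $Y\le D+Y/3$, and therefore $Y\le2D$. This proves the claim.

\medskip
By Lemma~\ref{lem:converge}, $\mathbb{E}[D^*]\le(2\rho/Q)^{200}nL\le n^{-7}$. The deficit is an integer, so the lemma follows.
\end{proof}

In a regular history each member holds at most $M$ tokens. In one stage it posts $O(a+s)=O(M)$ messages for each of them. All the phases together therefore take $O(QM^2)=O(n^{0.07})$ rounds of the board.

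\subsection{Assigning the Colours}

\begin{lemma}\label{lem:round2}
Suppose that $|W|\ge m$, the history is regular, and all slots are settled. In $O((g/s)\log n)$ further rounds we can extend the greedy partial colouring to at least $g$ members, with negligible failure probability.
\end{lemma}

\begin{proof}
Go through the colours in increasing order. Let $T$ be the set of members coloured so far in this pass, and stop as soon as $|T|\ge g$.

For colour $c$, take the first of its slots $\sigma$ for which $I_\sigma$ is non-empty and disjoint from $T$. If there is none, skip $c$. If $\sigma$ is not large, give colour $c$ to $I_\sigma$. If it is large, use the MIS algorithm to extend $I_\sigma$ to a maximal independent subset of $A_\sigma\setminus T$, give colour $c$ to that set, and post the result. In either case $c$ goes to a maximal independent subset of $A_\sigma\setminus T$.

Only large slots need communication, because everything else can be worked out from the board. Each large slot takes $O(\log n)$ rounds and adds at least $s$ members to $T$. This gives the time bound.

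As long as $|T|<g$, the members of $T$ hold fewer than $gM=L$ tokens. So fewer than $L$ of the sets $I_\sigma$ intersect $T$. We use this twice.

First, suppose that $v$ receives colour $c$ and that $c'<c$ was free at $v$. By $(*)$, $v$ is live for all $L$ slots of $c'$, so all their sets are non-empty. One of them was disjoint from $T$ when $c'$ was considered, and so $c'$ was not skipped. At that time $v$ belonged to $A_\sigma\setminus T$ for the chosen slot, and it did not receive $c'$. By maximality, a neighbour of $v$ did. The colouring is clearly proper, so it is greedy.

Second, suppose that the pass ends with $|T|<g$. Then every colour with a non-empty set $I_\sigma$ has such a set intersecting $T$, whether it was skipped or not. By Lemma~\ref{lem:many}, there are at least $m/(\rho L)$ such colours. But $\rho L^2\le n^{0.23}<m$, so there are more than $L$ of them, a contradiction.
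\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $d=n^{1-\delta/4}$ and $\theta=(d/n)^2=n^{-\delta/2}$. Call a node \emph{high} if its degree is at least $d$. Let $h(u)$ be the number of uncoloured high neighbours of $u$.

In each attempt, every node draws a random number of $O(\log n)$ bits, with ties broken by identifier. Those whose number is the largest within distance four become leaders. A leader $u$ with $h(u)\ge\theta n/2$ announces $h(u)$, and each of its uncoloured high neighbours joins its group with probability $2m/h(u)$. If $m\le|W|\le3m$, the group applies Lemmas~\ref{lem:settle2} and~\ref{lem:round2}. An attempt takes $O((g/s)\log^2n)$ time steps.

Suppose that at least $d$ high nodes are uncoloured. We show that some group is linked and of the right size with probability at least $\theta/5$.

Since $\sum_u h(u)\ge d^2=\theta n^2$, at least $\theta n/2$ nodes have $h(u)\ge\theta n/2$. Call a pair of nodes \emph{poor} if they have fewer than $m$ common neighbours. Each poor pair lies in fewer than $m$ neighbourhoods, so at most $\theta n/4$ nodes have more than $4nm/\theta$ poor pairs in their neighbourhood. Hence at least $\theta n/4$ nodes $u$ have $h(u)\ge\theta n/2$ and at most $4nm/\theta$ poor pairs in $\Gamma(u)$.

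The node with the largest number in the whole network is a leader. Apart from a negligible chance of a tie, it is uniformly distributed, and so is such a node $u$ with probability at least $\theta/4$. In that case $m\le|W|\le3m$ with probability $1-o(1)$, and the expected number of poor pairs in $W$ is at most
\[
\frac{4nm}{\theta}\Bigl(\frac{4m}{\theta n}\Bigr)^2=\frac{64m^3}{\theta^3n}=o(1).
\]
A group of this size with no poor pair is linked, which proves the assertion.

A successful attempt colours at least $g$ high nodes. So, with high probability, fewer than $d$ high nodes remain uncoloured after $O(n/(g\theta))$ attempts. These attempts take
\[
O\Bigl(\frac{n\log^2n}{s\theta}\Bigr)=O(n^{1-\delta/2}\log^2n)
\]
time steps. They involve $O(n^2)$ groups in all, so with high probability none of them makes an invalid colouring permanent.

Finally, we colour the remaining high nodes, and after that all other nodes. In each of these two parts, a participating node has fewer than $d$ participating neighbours. The uncoloured participants repeatedly draw random numbers, and each local maximum takes its least free colour. A participant succeeds with probability at least $1/(2d)$ each time, so $O(d\log n)$ steps suffice with high probability.

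The total time is $O(n^{1-\delta/4}\log n)$, which proves the theorem with $\varepsilon=10^{-12}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Angluin}
Angluin, D.: Local and global properties in networks of processors.
In: Proceedings of STOC 1980, pp. 82--93 (1980)

\bibitem{BEG}
Barenboim, L., Elkin, M., Goldenberg, U.: Locally-iterative distributed $(\Delta+1)$-coloring and applications.
Journal of the ACM \textbf{69}(1) (2022)

\bibitem{BGS}
Baswana, S., Gupta, M., Sen, S.: Fully dynamic maximal matching in $O(\log n)$ update time.
SIAM Journal on Computing \textbf{44}(1), 88--113 (2015)

\bibitem{CMPS}
Chen, D., Meierhans, S., Probst Gutenberg, M., Saranurak, T.: Parallel and distributed expander decomposition: simple, fast, and near-optimal.
arXiv:2410.13451 (2024)

\bibitem{Clarkson}
Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small.
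Journal of the ACM \textbf{42}(2), 488--499 (1995)

\bibitem{FGHKN}
Flin, M., Ghaffari, M., Halld\'orsson, M.M., Kuhn, F., Nolin, A.: Coloring fast with broadcasts.
arXiv:2304.09844 (2023)

\bibitem{FS}
Fox, J., Sudakov, B.: Dependent random choice.
Random Structures and Algorithms \textbf{38}, 68--99 (2011)

\bibitem{GKKKN}
Gavoille, C., Klasing, R., Kosowski, A., Kuszner, {\L}., Navarra, A.: On the complexity of distributed graph coloring with local minimality constraints.
Networks \textbf{54}(1), 12--19 (2009)

\bibitem{GHR}
Greenlaw, R., Hoover, H.J., Ruzzo, W.L.: Limits to Parallel Computation: P-Completeness Theory.
Oxford University Press (1995)

\bibitem{JSX}
Jeavons, P., Scott, A., Xu, L.: Feedback from nature: simple randomised distributed algorithms for maximal independent set selection and greedy colouring.
arXiv:1601.04306 (2016)

\bibitem{LS}
Linial, N., Saks, M.: Low diameter graph decompositions.
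Combinatorica \textbf{13}(4), 441--454 (1993)

\bibitem{MRSZ}
M\'etivier, Y., Robson, J.M., Saheb-Djahromi, N., Zemmari, A.: About randomised distributed graph colouring and graph partition algorithms.
Information and Computation \textbf{208}(11), 1296--1304 (2010)

\bibitem{SW}
Schneider, J., Wattenhofer, R.: A log-star distributed maximal independent set algorithm for growth-bounded graphs.
In: Proceedings of PODC 2008, pp. 35--44 (2008)

\bibitem{ZG}
Zheng, X., Garg, V.K.: Parallel and distributed algorithms for the housing allocation problem.
arXiv:1905.03111 (2019)

\end{thebibliography}
\end{document}
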